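# A Short Proof and the Exact Range of the Support Detection Guarantee for Millimeter-Wave Massive MIMO with Lens Antenna Array

Claude

*Autonomous unpublished manuscript*

**Abstract**—Support detection (SD)-based channel estimation locates the strongest element of a beamspace channel and places a window around it. Its main guarantee, Lemma 3 of Gao, Dai, Han, I and Wang, bounds the probability that this element is located correctly. In this paper, we first show that the lemma is false as printed, so it cannot be proved verbatim. We then give a short proof of a corrected statement with the same amplitude threshold and a higher success probability. Provided that the denominator of the threshold is positive, the detector finds one of the two strongest elements for every path direction, and it finds the strongest one wherever the original argument applies. The proof uses a union bound and one chain of inequalities, and needs no Gaussian correlation inequality. Finally, we determine exactly the directions at which the printed conclusion holds for all real combiners with positive denominator.

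**Index Terms**—Massive MIMO, lens antenna array, beamspace channel estimation, support detection, mutual coherence.

## I. Introduction

A lens antenna array concentrates each millimeter-wave (mmWave) path on a few adjacent beams. A base station can therefore work with few radio-frequency chains, if it can learn which beams are occupied. For this purpose, Gao *et al.* [1] proposed SD-based channel estimation. The scheme correlates the measurements with the columns of the combiner, takes the largest correlation as the position of the strongest beam, and infers the rest of the support from that position.

The guarantee for this step is [1, Lemma 3], and the only proof we know is the one in [1, Appendix A]. It follows the coherence analysis of Ben-Haim, Eldar and Elad [2], in which all noise correlations are controlled by Šidák's inequality [3] and a Gaussian tail estimate. Related guarantees in complex noise appear in [4], [5], and [5, Corollary 5] identifies the largest entries under a gap condition on consecutive magnitudes. The analysis of [2] was sharpened, and shown to be nearly tight, in [6]. However, these results concern exactly sparse vectors. An off-grid path leaks into every beam, most severely when it lies midway between two grid points [1], [7]. There the two strongest elements have equal magnitude, whereas the proof in [1] bounds their ratio by about $1/3$.

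This paper makes three contributions.

1) We show that no detector satisfies [1, Lemma 3] at all directions. Some correction is therefore unavoidable.

2) We prove a corrected guarantee in a few lines (Theorem 1). It keeps the constants of [1], improves the probability, and gives the printed conclusion wherever the ratio bound used in [1] is true. The strategy of bounding the noise correlations and then using coherence comes from [2], and the union bound is a standard tool. Our observation is that, in complex noise, the union bound alone beats the probability claimed in [1].

3) We prove the printed conclusion at every further direction where it holds uniformly over real combiners (Theorem 2). This separate argument uses the sum-and-difference transformation, which is classical in noncoherent detection [8].

Section II gives the model and the printed claim. Section III contains the analysis, Section IV evaluates the constants, and Section V concludes.

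*Notation*: Boldface letters are vectors and matrices, and $(\cdot)^T$ and $(\cdot)^H$ are the transpose and conjugate transpose. $\mathcal{CN}$ is the circularly symmetric complex Gaussian law. If $\xi\sim\mathcal{CN}(0,\sigma^2)$, then $|\xi|^2$ is exponential with mean $\sigma^2$.

## II. System Model

### A. Beamspace channel

As in [1, Lemma 3], consider a line-of-sight path with gain $\beta\neq0$ and spatial direction $\psi$. The $N$ beams point in the directions $\bar\psi_n=(n-(N+1)/2)/N$, and the beamspace channel $\mathbf h$ has entries

$$
h_n=\sqrt N\,\beta\,\Upsilon(\bar\psi_n-\psi),\qquad \Upsilon(x)=\frac{\sin N\pi x}{N\sin\pi x}.
$$

The function $|\Upsilon|$ is even and has period 1. Let $t/N$, with $0\le t\le1/2$, be the distance modulo 1 from $\psi$ to the grid. Relabel the beams cyclically as $0,\dots,N-1$, starting at a nearest grid point and moving toward $\psi$. With $A=|h_0|$, we have $|h_n|=Ar_n$, where $r_0=1$ and

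$$
r_n=r_n(t)=\frac{\sin(\pi t/N)}{\sin(\pi(n-t)/N)},\qquad 1\le n\le N-1. \tag{1}
$$

Beams 0 and 1 are the strongest and the second strongest. Beam 0 is the unique strongest beam when $t<1/2$.

### B. Detector and the printed guarantee

The base station observes

$$
\mathbf z=\mathbf W\mathbf h+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I),\quad\sigma>0,
$$

which is the noise model of [1, Appendix A]. The $Q\times N$ combiner $\mathbf W$ has unit-norm columns $\mathbf w_n$ and mutual coherence $\mu=\max_{m\ne n}|\mathbf w_m^H\mathbf w_n|$. The combiners of [1] are real, with entries $\pm1/\sqrt Q$. The detector returns

$$
\hat n\in\arg\max_n|y_n|,\qquad y_n=\mathbf w_n^H\mathbf z.
$$

The constants of [1] can be written as

$$
\eta=\sum_{n=1}^{N-1}\frac{\sin(\pi/2N)}{\sin((2n-1)\pi/2N)},\qquad
\kappa=\left|\frac{\sin(\pi/2N)}{\sin(3\pi/2N)}\right|,
$$

$$
D=(1-\mu)(1-\kappa)-2\mu\eta .
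$$

For $\alpha>0$, put

$$
L=(1+\alpha)\ln N,\qquad \delta=\sigma\sqrt{2L},\qquad p=\frac{e^{-L}}{\sqrt{\pi L}}.
$$

In this notation, [1, Lemma 3] asserts that

$$
A\ge 2\delta/D \tag{2}
$$

implies

$$
\Pr\{\hat n=0\}\ge(1-p)^N. \tag{3}
$$

The derivation in [1] divides an inequality by $D$, and so tacitly assumes $D>0$. Since $\kappa=1$ for $N\le2$, this forces $N\ge3$, which we assume throughout. Then $\kappa=1/(1+2\cos(\pi/N))\in[1/3,1/2]$ and $\eta\ge1$, so $D>0$ also gives $\mu<1/3$.

## III. Beamspace Support Detection

We first establish the required property of the channel. We then prove the corrected guarantee, show why the correction is needed, and compare the proof with the original one.

### A. Structure of the beamspace channel

**Lemma 1.** *For every direction, $\sum_{n\ge1}r_n\le\eta$, and $r_n\le\kappa$ for all $n\ge2$.*

*Proof:* The case $t=0$ is trivial. For $t>0$ and $n\ge1$, (1) gives

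$$
1/r_n(t)=\sin(\pi n/N)\cot(\pi t/N)-\cos(\pi n/N),
$$

which decreases in $t$. Hence $r_n(t)\le r_n(1/2)$, and these upper bounds sum to $\eta$. For $2\le n\le N-1$, the angle $(2n-1)\pi/2N$ lies in $[3\pi/2N,\ \pi-3\pi/2N]$, so $r_n(1/2)\le\kappa$. ∎

The index $n=1$ must be excluded from the second bound, because $r_1(1/2)=1$. The proof in [1, Appendix A] uses $r_1\le\kappa$ for all directions, and this is where it fails.

### B. Performance analysis of the detector

The following theorem is the corrected form of [1, Lemma 3].

**Theorem 1.** *Suppose that $D>0$ and that (2) holds. Then*

$$
\Pr\{|h_{\hat n}|>\kappa A\}\ \ge\ 1-N^{-1-2\alpha}\ >\ (1-p)^N. \tag{4}
$$

*On this event, $\hat n$ is one of the two strongest beams, and it is the strongest beam if $r_1\le\kappa$.*

*Proof:* Each $\mathbf w_n^H\mathbf n$ is $\mathcal{CN}(0,\sigma^2)$, so its modulus is at least $\delta$ with probability exactly $e^{-2L}$. Outside an event of probability at most $Ne^{-2L}=N^{-1-2\alpha}$, all $N$ moduli are below $\delta$. Lemma 1 then gives, for every $n$,

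$$
|y_n-h_n|<\mu\sum_{m\ne n}|h_m|+\delta\le\mu\big((1+\eta)A-|h_n|\big)+\delta .
$$

Applying this at $n=0$ and at $n=\hat n$ yields

$$
(1-\mu\eta)A-\delta<|y_0|\le|y_{\hat n}|<(1-\mu)|h_{\hat n}|+\mu(1+\eta)A+\delta .
$$

After rearranging,

$$
(1-\mu)\big(|h_{\hat n}|-\kappa A\big)>DA-2\delta\ge0.
$$

This proves the first inequality in (4). The last sentence of the theorem follows from Lemma 1.

It remains to compare the two probabilities. Since $L>\ln N\ge\ln3$, we have $Np<(\pi\ln3)^{-1/2}<0.6$. Since $\sqrt{\pi L}\,e^{-L}$ decreases for $L>1/2$, we also have $e^{-2L}/p<\sqrt{\pi\ln 3}/3<0.7$. Therefore

$$
(1-p)^N\le1-Np+\tfrac12(Np)^2\le1-0.7Np<1-Ne^{-2L}. \tag{5}
$$

This is the second inequality in (4). ∎

Theorem 1 gives SD-based estimation what it needs at every direction. On the event in (4), a cyclic window of $V$ beams placed at $\hat n$ shares at least $V-1$ beams with the same window placed at the strongest beam.

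The proof of (4) uses only $\|\mathbf h\|_1\le(1+\eta)A$, and never the particular values of $\eta$ and $\kappa$. It therefore applies to any channel, including one with non-line-of-sight paths. Let $A$ be the largest magnitude, let $\eta=\|\mathbf h\|_1/A-1$, and let $\kappa A$ be the second largest magnitude. With these constants, $D>0$ and (2) imply exact detection with the probability in (4). The noise may also be colored, provided that each $\mathbf w_n^H\mathbf n$ has variance at most $\sigma^2$.

### C. Range of validity of the printed guarantee

The next lemma shows, by the standard two-point argument, that neither qualification in Theorem 1 can simply be dropped.

**Lemma 2.** *Fix any combiner, any $\alpha>0$, and any detector based on $\mathbf z$. If $D>0$, there is a channel with $t<1/2$ that satisfies (2) and violates (3). If $D<0$, there is such a channel with $t=0$.*

*Proof:* Since $Np<0.6$, we have $(1-p)^N>(1-0.6/N)^N\ge0.8^3>1/2$. Moreover, the probability of each detector output is continuous in $\mathbf h$, because the Gaussian law of $\mathbf z$ is continuous in its mean in total variation.

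Let $D>0$. Place $\psi$ midway between two adjacent beams, and take $|\beta|$ so large that (2) is strict. One of these two beams is returned with probability at most $1/2$. Move $\psi$ slightly toward that beam. It becomes the unique strongest beam, (2) still holds, and the probability of returning it stays below $0.8^3$.

Let $D<0$. Then (2) holds for every gain. When $\mathbf h=\mathbf 0$, some beam is returned with probability at most $1/N$. Put $\psi$ on that beam and take $|\beta|$ small. ∎

For $D=0$, condition (2) is undefined. For $D>0$, it remains to decide which directions with $r_1>\kappa$ satisfy the printed guarantee. Define

$$
\lambda=\frac{1-r_1}{1-\kappa},\qquad s=\sum_{n\ge2}r_n .
$$

**Theorem 2.** *Fix $N\ge3$ and $t\in[0,1/2)$. Condition (2) implies (3) for every gain, every $\alpha>0$, and every real combiner with unit-norm columns and $D>0$, if and only if*

$$
\lambda\ge\max\{1/2,\ s/\eta\}. \tag{6}
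$$

*Proof:* See Appendix A. ∎

By the proof of Lemma 1, $\lambda$ decreases and $s$ increases with $t$. Hence (6) describes an interval $0\le t\le t_N$ with $t_N<1/2$. Sufficiency covers in particular the $\pm1/\sqrt Q$ combiners of [1]. Necessity refers to the whole class of real combiners, with any number of rows. A particular combiner may allow more directions, but by Lemma 2 it never allows all of them.

### D. Comparison with the original proof

The proof in [1] has three parts. It factorizes a joint Gaussian probability by a correlation inequality of Šidák type and estimates each factor by a tail integral. It then bounds the correct correlation and the maximum of the competing correlations separately, singling out the second strongest element. Finally, it takes the bounds involving $\eta$ and $\kappa$ from [1, Lemma 2], whose worst case is read from a plot.

In Theorem 1, the first part becomes an exact exponential tail and a union bound, so the joint law of the noise correlations plays no role. The second part becomes a single estimate evaluated at the index actually returned. The third becomes the cotangent identity in Lemma 1. The arithmetic in (5) serves only to recover the weaker probability printed in [1]. Appendix A is not used in Theorem 1, and is needed only for directions that the original argument does not reach.

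## IV. Numerical Results

The following values are evaluations of the formulas above, and no proof depends on them. For $N=256$, the array size in [1], we have $\kappa\approx0.333$ and $\eta\approx6.06$. The condition $r_1\le\kappa$ holds up to $t\approx0.25$, and (6) holds up to $t_N\approx0.37$. At $\alpha=1$, (3) allows a failure probability of about $6.6\times10^{-4}$, while (4) allows about $6.0\times10^{-8}$.

The condition $D>0$ requires $\mu$ to be below about $0.052$. It can be met with $Q<N$ and entries $\pm1/\sqrt Q$: deleting one row of a Hadamard matrix of order 256 gives $\mu=1/255$. It is nevertheless restrictive. The Welch bound [9] states that $\mu^2\ge(N-Q)/(Q(N-1))$, so $\mu>0.08$ for the value $Q=96$ simulated in [1]. That setting is therefore covered by neither the original argument nor our theorems. This does not contradict the empirical results of [1].

## V. Conclusions

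This paper has revisited the main guarantee for SD-based channel estimation. The printed statement fails near the midpoint between two beams, and also when its denominator is negative. With a positive denominator and the same threshold, a short elementary argument locates one of the two strongest beams at every direction, with a higher probability than originally claimed. The same argument locates the strongest beam wherever the original proof applies. Condition (6) gives the exact set of directions at which the printed conclusion holds uniformly over real combiners. A guarantee for the shorter pilot lengths simulated in [1] is left for future work.

## Appendix A: Proof of Theorem 2

Since $\Upsilon$ is real, we may rotate $\mathbf z$ by a common phase and change the signs of columns of $\mathbf W$ so that $h_n=Ar_n\ge0$. This preserves $\mu$, the noise law, and all $|y_n|$. Write $\ell=\sqrt L$.

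*Sufficiency.* Fix $n\ge1$, and put

$$
s_n=\sum_{m\ne0,n}r_m,\qquad \lambda_\pm=\frac{1\pm r_n}{1-\kappa},\qquad c_\pm=1\pm\mathbf w_0^T\mathbf w_n\ge1-\mu .
$$

We have $\lambda_-\ge\max\{1/2,s_n/\eta\}$, by (6) if $n=1$ and by Lemma 1 if $n\ge2$. Also $\lambda_+\ge\max\{3/2,\lambda_-\}$, because $\kappa\ge1/3$.

The real vectors $\mathbf w_0\pm\mathbf w_n$ are orthogonal. Hence

$$
X_\pm=\frac{y_0\pm y_n}{\sigma\sqrt{2c_\pm}}
$$

are independent complex Gaussian variables of unit variance. Their means $m_\pm$ are real and satisfy

$$
m_\pm\ge\frac{A\big(c_\pm(1\pm r_n)-2\mu s_n\big)}{\sigma\sqrt{2c_\pm}}
\ge\frac{A\lambda_\pm}{\sigma\sqrt2}\cdot\frac{c_\pm(1-\kappa)-2\mu\eta}{\sqrt{c_\pm}} .
$$

The last fraction increases with $c_\pm$, and at $c_\pm=1-\mu$ it equals $D/\sqrt{1-\mu}\ge D$. By (2), $m_\pm\ge2\lambda_\pm\ell$. Thus $m_-\ge\ell$ and $m_+\ge3\ell$.

Write $X_-=m_-+Z_1+iZ_2$ and $X_+=R+iZ_4$, where $R=m_++Z_3$ and the $Z_j$ are independent real Gaussian variables with mean 0 and variance $1/2$. The event $|y_n|\ge|y_0|$ is the event $\operatorname{Re}(X_-\overline{X_+})\le0$, that is,

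$$
(m_-+Z_1)R+Z_2Z_4\le0. \tag{7}
$$

For every real $u$, the inequality $-(v-\ell)^2\le2\ell v-\ell^2$ gives

$$
\Pr\{Z_j\le u-\ell\}=\frac1{\sqrt\pi}\int_{-\infty}^ue^{-(v-\ell)^2}dv\le\frac p2e^{2\ell u}. \tag{8}
$$

Taking $u=-\ell/2$ shows that $\Pr\{R\le3\ell/2\}\le pe^{-L}/2\le p/(2N)$.

Now condition on a value $R>3\ell/2$, and put $a=2\ell/R<4/3$. Event (7) forces $Z_1\le-\ell-Z_2Z_4/R$. Apply (8) given $Z_2$ and $Z_4$, and then average over them. The conditional probability of (7) is at most

$$
\frac p2\,\mathbb E\,e^{-aZ_2Z_4}=\frac p2\,\mathbb E\,e^{a^2Z_4^2/4}=\frac{p}{2\sqrt{1-a^2/4}}<\frac{3p}{2\sqrt5}<0.7p .
$$

Summing over the $N-1$ competing beams gives

$$
\Pr\{\hat n\ne0\}\le(N-1)\Big(0.7+\frac1{2N}\Big)p<0.7Np .
$$

Together with (5), this proves (3).

*Necessity of $\lambda\ge s/\eta$.* Suppose that $s>\lambda\eta$. Let $\mathbf v=(-1,1,\dots,1)^T$, let $\mathbf e_0,\mathbf e_1$ be the first two coordinate vectors, and for $0<\mu<1/3$ put

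$$
\mathbf G=(1-\mu)\mathbf I+\mu\mathbf v\mathbf v^T+2\mu(\mathbf e_0\mathbf e_1^T+\mathbf e_1\mathbf e_0^T).
$$

This matrix has unit diagonal and off-diagonal entries $\pm\mu$, and $\mathbf G\succeq(1-3\mu)\mathbf I$. Thus $\mathbf W=\mathbf G^{1/2}$ is a real combiner with unit-norm columns and coherence $\mu$. For this combiner,

$$
\mathbb Ey_0=A(1+\mu r_1-\mu s),\qquad \mathbb Ey_1=A(r_1+\mu+\mu s).
$$

Both means are positive when $D>0$, since then $\mu s\le\mu\eta<1/2$. Their difference is

$$
\mathbb Ey_0-\mathbb Ey_1=A\big(\lambda D-2\mu(s-\lambda\eta)\big).
$$

Choose $\mu$ just below $(1-\kappa)/(1-\kappa+2\eta)$, the value at which $D$ vanishes. Then $D>0$ and the difference is negative. As $A\to\infty$ with $\alpha$ fixed, (2) holds while $\Pr\{\hat n=0\}\to0$. Hence (3) fails.

*Necessity of $\lambda\ge1/2$.* Suppose that $\lambda<1/2$. Take $\mathbf W=\mathbf I$ and $A=2\delta/(1-\kappa)$, so that (2) holds with equality. Then $y_0$ and $y_1$ are independent, with means $M+\lambda\delta$ and $M-\lambda\delta$, where $M=A(1+r_1)/2>\sigma$. The two events

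$$
|y_0-(M-\sigma)|<\sigma,\qquad |y_1-(M+\sigma)|<\sigma
$$

together imply $|y_0|<M<|y_1|$. Each of these discs has area $\pi\sigma^2$ and lies within distance $\lambda\delta+2\sigma$ of the corresponding mean. Bounding the Gaussian densities from below gives

$$
\Pr\{\hat n\ne0\}\ge e^{-2(\lambda\delta/\sigma+2)^2}=e^{-4\lambda^2L-O(\sqrt L)}.
$$

Since $4\lambda^2<1$, for large $\alpha$ this exceeds $Ne^{-L}\ge Np\ge1-(1-p)^N$. Hence (3) fails. ∎

## References

[1] X. Gao, L. Dai, S. Han, C.-L. I, and X. Wang, "Reliable beamspace channel estimation for millimeter-wave massive MIMO systems with lens antenna array," *IEEE Trans. Wireless Commun.*, 2017, arXiv:1707.07624.

[2] Z. Ben-Haim, Y. C. Eldar, and M. Elad, "Coherence-based performance guarantees for estimating a sparse vector under random noise," *IEEE Trans. Signal Process.*, vol. 58, no. 10, pp. 5030–5043, Oct. 2010.

[3] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, Jun. 1967.

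[4] W. U. Bajwa, R. Calderbank, and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," *J. Commun. Netw.*, vol. 12, no. 4, pp. 289–307, Aug. 2010.

[5] Y. Chi and R. Calderbank, "Coherence-based performance guarantees of orthogonal matching pursuit," arXiv:1209.6267, 2012.

[6] C. Amiraz, R. Krauthgamer, and B. Nadler, "Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise," arXiv:1905.12347, 2019.

[7] C. K. Anjinappa, Y. Zhou, Y. Yapici, D. Baron, and I. Guvenc, "Channel estimation in mmWave hybrid MIMO system via off-grid Dirichlet kernels," arXiv:1907.04427, 2019.

[8] S. Stein, "Unified analysis of certain coherent and noncoherent binary communications systems," *IEEE Trans. Inf. Theory*, vol. 10, no. 1, pp. 43–51, Jan. 1964.

[9] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, May 1974.
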